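# Self-Enforcing Nash Equilibrium Seeking in Non-Cooperative Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nash seeking algorithm that acts on a dynamic plant is a strategy profile in a differential game, and a non-cooperative player need not follow it. This paper asks whether one algorithm can, for all plants in a neighbourhood, converge to the Nash point of the steady-state game while being an exact Nash equilibrium of the discounted differential game. We treat deterministic algorithms, unobserved actions, and exponentially stable nonlinear plants with a nondegenerate Nash point and a nonsingular externality matrix.

If each player measures only her own payoff, the answer is no at every discount rate, even with free communication. If all payoffs are public, the answer is yes at small discount rates $\rho$. The players must then know a box isolating the Nash point, a deterrent action, a bound below the Nash payoffs on what the deterrent leaves each player, and a strictly feasible payoff vector above that bound. The algorithm converges from every initial state, without steady-state oscillation, at an exponential rate proportional to $\rho$. This order is optimal among bounds with a fixed prefactor. Finally, near a known nominal plant with a dissipativity property, two first-order payoff filters per player turn any seeking rule of small range into an exact equilibrium for small $\rho$. Subgame perfection is not claimed.

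## 1. Introduction

Model-free Nash equilibrium (NE) seeking is meant for competing firms, network users and other agents who share a plant that they cannot model. Frihauf, Krstic and Başar [1] showed that extremum seeking (ES) brings such players near the Nash point of the steady-state game when each measures only her own payoff. Generalized equilibria are treated in [2].

Zahedi, Khayatian, Arefi and Yin [3] aimed at fast convergence without steady-state oscillation in differential games, using the amplitude law of [4]. That law can stop away from the extremum [5], and the convergence theorem of [3] is not used here. Unbiased ES with a fading dither is developed in [6].

These works assume that the players run the prescribed controllers. In a differential game, however, the controller is the player's strategy. Tang et al. [7] showed that a player can profit by injecting a rival's dither into her own action. Ratto et al. [8] showed that nesting the time scales leads ES to a Stackelberg equilibrium. These results concern particular algorithms. They leave open whether *some* Nash seeking algorithm is immune to every unilateral deviation.

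The requirement that learning rules be in equilibrium was studied for repeated games by Brafman and Tennenholtz [9]. They and Schipper [10] obtained impossibility results for average payoffs, by letting a player imitate her behaviour in another game. Fudenberg and Yamamoto [11] proved ex post folk theorems for finitely many possible games under statistical identifiability conditions. Tomala [12] studied known repeated games with public payoff vectors. Here the plant has a hidden state and ranges over an infinite-dimensional set, and a deviation can be exactly indistinguishable from a change of plant. Our constructions borrow promised continuation values [13] and equalizer strategies [14, 15] from repeated games.

The contributions concern deterministic algorithms with unobserved actions, under Assumptions 1 and 2 below.

- With the information used in [1, 3], no algorithm both seeks the Nash point and is an NE of the differential game on a neighbourhood of plants (Theorem 1).
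- Even with public payoffs, such an algorithm needs time of order at least $1/\rho$ (Theorem 2).
- With public payoffs, a known deterrent (Assumption 3) and small $\rho$, such an algorithm exists. It attains this time scale and leaves no oscillation (Theorem 3).
- Near a dissipative nominal plant (Assumption 4), the two payoff filters of [3], with both cut-off frequencies set to $-\rho$, make any seeking rule of small range an exact NE for small $\rho$ (Theorem 4).

Section 2 gives the model and the algorithms, Section 3 the results and proofs, and Section 4 an example. Sections 5 and 6 contain a discussion and the conclusion.

## 2. Preliminaries

Consider $N\ge2$ players and a plant $P=(f,j)$,
$$\dot x=f(x,u),\qquad J_i=j_i(x),\qquad i=1,\dots,N. \tag{1}$$
The maps $f$ and $j$ are smooth. The action $u_i$ lies in a compact interval $U_i$, and $U=\prod_iU_i$. The state starts at a fixed point of a compact convex set $X\subset\mathbb R^n$, which is forward invariant under all measurable inputs. Player $i$ maximizes
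$$\Pi_i=\rho\int_0^\infty e^{-\rho t}J_i(t)\,dt,\qquad\rho>0. \tag{2}$$

**Assumption 1.** There are a smooth map $l:U\to X$ and $L,\lambda>0$ such that $|x(t)-l(u)|\le Le^{-\lambda t}|x(0)-l(u)|$ for every constant $u\in U$ and every $x(0)\in X$.

The steady-state payoffs are $h=j\circ l$. Their pseudo-gradient is $g=\operatorname{diag}Dh$, that is, $g_i=\partial h_i/\partial u_i$. Fix a closed box $Q\subset\operatorname{int}U$.

**Assumption 2.** The map $g$ has exactly one zero $u^*$ in $Q$, and $u^*\in\operatorname{int}Q$. The matrix $\Delta=Dg(u^*)$ is nonsingular with negative diagonal. The *externality matrix* $E=Dh(u^*)$ is nonsingular.

We call $u^*$ the *Nash point* and write $x^*=l(u^*)$ and $y^*=h(u^*)$. Diagonal dominance is not required. The diagonal of $E$ is zero. Since $E=Dj(x^*)Dl(u^*)$, the map $l$ is an immersion at $u^*$.

Let $P^0$ satisfy both assumptions, and denote its values of $u^*,x^*,y^*,E$ by $u^0,x^0,y^0,E^0$. The neighbourhood $\mathcal N_\eta$ consists of the plants that satisfy Assumption 1 with constants $2L,\lambda/2$ and whose maps $f,j,l$ are at $C^3$ distance less than $\eta$ from those of $P^0$. We always take $\eta$ so small that, by the implicit function theorem, Assumption 2 holds throughout $\mathcal N_\eta$. Then $\Delta^{-1}$ and $E^{-1}$ are uniformly bounded, and
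$$|u^*-u^0|\le C\eta,\qquad |g(u)|\ge c|u-u^*|\quad(u\in Q). \tag{3}$$
The positive constants $c,C$ and those in $O(\cdot)$ are uniform in the plant, the initial state and small $\rho$.

### 2.1. Self-enforcing algorithms

An *algorithm* gives each player a deterministic causal rule for her actions and messages. She observes a common clock, her own actions and all messages. She observes neither $x$ nor the other actions. With *private payoffs* she also measures $J_i$. With *public payoffs* she measures the whole vector $J$, which cannot be falsified.

We require that, for each plant, exactly one trajectory obeys all the rules. This is the *compliant play*, and its payoffs are $\Pi_i(P)$. The algorithm *seeks the Nash point* in $P$ if the compliant play satisfies $(x,u)\to(x^*,u^*)$.

An *$i$-deviation* is any trajectory of (1), with any messages from player $i$, that obeys the rules of all other players. The deviator may therefore know the model. Let $G(P)\ge0$ be the supremum of $\Pi_i-\Pi_i(P)$ over all $i$ and all $i$-deviations. The algorithm is *self-enforcing* in $P$ if $G(P)=0$, that is, if it is an NE of the differential game (1), (2).

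Both algorithms below use public payoffs and the filter
$$\dot z=\rho(z-J). \tag{4}$$
Along every trajectory,
$$\rho\int_0^Te^{-\rho t}J_i\,dt=z_i(0)-e^{-\rho T}z_i(T). \tag{5}$$
Thus $z_i(T)$ is the payoff still promised to player $i$ at time $T$.

### 2.2. A global algorithm

**Assumption 3.** There are $u^p\in U$, vectors $m,z_{\rm in}\in\mathbb R^N$ and $T_0>0$ such that, for each $i$:

1. If the other players hold $u^p_{-i}$, the supremum of $T_0^{-1}\int_0^{T_0}J_i\,dt$ over all $x(0)\in X$ and all inputs $u_i$ is less than $m_i$.
2. $m_i<\min(y_i^*,z_{{\rm in},i})$, and $z_{\rm in}$ lies in the interior of the convex hull of $h(U)$.

Algorithm A uses only $\rho,U,Q,u^p,m,z_{\rm in}$. Put
$$d=\rho^{1/(4N)},\quad\tau=\rho^{-1/2},\quad\epsilon_0=\sqrt d,\quad\epsilon_{k+1}=\epsilon_k^{3/2},\quad\ell_k=\ln(1/\epsilon_k).$$
Every player runs (4) from $z(0)=z_{\rm in}$, performs the same computations and applies her own component of the result. Ties are broken lexicographically. No messages are sent.

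**Alarm.** At the first time that some $z_i\le m_i$, or that an instruction below cannot be carried out, switch to $u^p$ forever.

**Survey.** Hold each point $u$ of $U_d=U\cap d\mathbb Z^N$ for time $\tau$, and record the final payoff vector as $\hat h(u)$. Let $\hat u_0$ minimize $|\hat g|$ on $Q\cap U_d$, where $\hat g_i(u)=(\hat h_i(u+de_i)-\hat h_i(u))/d$.

**Transfer.** Divide the segment from $z_{\rm in}$ to $\hat h(\hat u_0)$ into $\lceil1/d\rceil$ equal parts. Treat their endpoints $\sigma$ in order. While $|z-\sigma|>d$, hold for time $\tau$ a point of $U_d$ that maximizes $\langle\hat h(u),z-\sigma\rangle$.

**Refinement.** For $k=0,1,\dots$ perform the following stage.

- (a) Hold each of the $M=\binom{N+2}{2}$ points $\hat u_k+\epsilon_k\nu$, with $\nu\in\mathbb N_0^N$ and $\sum_i\nu_i\le2$, for time $\tau\ell_k$. Let $q_k$ be the quadratic map that interpolates the final payoff vectors. Solve the linear system $\operatorname{diag}Dq_k(\hat u_{k+1})=0$. Put $\hat y=q_k(\hat u_{k+1})$ and $\hat E=Dq_k(\hat u_{k+1})$.
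- (b) Repeat $\lceil\ell_k/\ln2\rceil$ times: read $z$, then hold $\hat u_{k+1}+2\hat E^{-1}(z-\hat y)$ for time $(\ln2)/\rho$.

### 2.3. A local filter

The next assumption is a dissipation inequality. It rules out a long-run gain from oscillating against rivals who stay at the Nash point. Let $E_i$ be the $i$-th row of $E$.

**Assumption 4.** The point $x^*$ lies in $\operatorname{int}X$, and there are smooth functions $S_i$ and a constant $C_0$ such that, on $X\times U$,
$$H_i(x,u):=j_i(x)-y_i^*+DS_i(x)f(x,u)\le E_i(u-u^*)+C_0|u_{-i}-u^*_{-i}|^2. \tag{6}$$

Let $\operatorname{sat}_\delta$ clip each component to $[-\delta,\delta]$. In Algorithm B each player generates a signal $v_i$ by an arbitrary rule, for example ES, clipped so that $|v_i-u_i^0|\le\delta^2$. The applied actions are
$$
\begin{aligned}
u&=v+(E^0)^{-1}a, & a&=\operatorname{sat}_\delta\!\big(4(z-y^0)-4\operatorname{sat}_{\delta/8}(r)\big),\\
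\dot z&=\rho(z-J),\quad z(0)=y^0, & \dot r&=-\rho a/4,\quad r(0)=0.
\end{aligned}\tag{7}
$$

## 3. Main Results

### 3.1. Impossibility with private payoffs

For a diffeomorphism $\psi$ of $U$, let $P^\psi$ be the plant with dynamics $f(x,\psi(u))$ and the same $j$. It satisfies Assumption 1 with the same constants and the equilibrium map $l\circ\psi$.

**Lemma 1.** *Suppose that $\psi$ changes only the $i$-th coordinate. With private or public payoffs, the compliant state path of $P^\psi$ is the state path of an $i$-deviation in $P$, and conversely. Hence*
$$|\Pi_i(P^\psi)-\Pi_i(P)|\le\max\{G(P),G(P^\psi)\}. \tag{8}$$

*Proof.* If $(x,u)$ is the compliant play of $P^\psi$, then $(x,\psi(u))$ solves (1) for $P$. Keep the messages unchanged. Every player other than $i$ has the same observations and actions as before, so she obeys her rule. For the converse, use $\psi^{-1}$. ∎

We apply the lemma to shears, which are the deviations of [7] in another form. Let $\chi$ be smooth, compactly supported in $\operatorname{int}U$, and equal to one near $u^*$. For $i\ne k$ put
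$$\psi_s^{ik}(u)=u+s\chi(u)(u_k-u_k^*)e_i.$$
For small $s$ this is a diffeomorphism of $U$, and it tends to the identity in $C^3$ as $s\to0$.

Let $P\in\mathcal N_\eta$, and let $\psi$ be one small shear or a composition of two. Then $P^\psi\in\mathcal N_\eta$. Near $u^*$ the map $\psi$ is affine, with linear part $\Lambda$. At the Nash point of $P^\psi$ the state is $l(w)$ and the payoff is $h(w)$, where $w$ is the solution near $u^*$ of $\operatorname{diag}(Dh(w)\Lambda)=0$. For a single shear this equation reads $g(w)+s\,\partial_ih_k(w)e_k=0$. Therefore
$$\frac{\partial w}{\partial s}\Big|_{s=0}=-E_{ki}\Delta^{-1}e_k. \tag{9}$$

**Theorem 1.** *Let $P^0$ satisfy Assumptions 1 and 2. For every $\rho>0$ and every neighbourhood $\mathcal N_\eta$, no algorithm with private payoffs is self-enforcing and seeks the Nash point in all plants of $\mathcal N_\eta$.*

*Proof.* Suppose that such an algorithm exists. Let $\Gamma(P)\subset X$ be the closure of its compliant state path in $P$. We claim that
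$$\Gamma(P^\psi)\subset\Gamma(P) \tag{10}$$
whenever $P,P^\psi\in\mathcal N_\eta$ and $\psi$ changes only one coordinate, say the $i$-th.

Otherwise the compliant path $x^\psi$ of $P^\psi$ visits a point outside the closed set $\Gamma(P)$. Choose a smooth function $b\ge0$ that is positive at this point and vanishes on $\Gamma(P)$. Let $P_b$ be $P$ with $j_i$ replaced by $j_i+b$. Scale $b$ so that $P_b\in\mathcal N_\eta$.

The compliant play of $P$ produces the same measurements in $P_b$. It is therefore the compliant play of $P_b$, and $\Pi_i(P_b)=\Pi_i(P)$.

By Lemma 1, $x^\psi$ is the path of an $i$-deviation in $P$, and by (8) this deviation pays exactly $\Pi_i(P)$. No other player measures $J_i$, so it is also an $i$-deviation in $P_b$. There it pays
$$\Pi_i(P)+\rho\int_0^\infty e^{-\rho t}b(x^\psi(t))\,dt>\Pi_i(P_b).$$
This contradicts $G(P_b)=0$ and proves (10).

Now work at $P^0$. Since $E$ is nonsingular with zero diagonal, there are $i\ne1$ and $i'\ne2$ with $E_{1i}\ne0$ and $E_{2i'}\ne0$. Take $\psi=\psi_s^{i1}\circ\psi_{s'}^{i'2}$. The compliant state of $(P^0)^\psi$ converges to $l(w(s,s'))$. Applying (10) twice gives
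$$l(w(s,s'))\in\Gamma(P^0)\qquad\text{for all small }s,s'.$$
By (9), the two partial derivatives of $w$ at the origin are linearly independent. Since $l$ is an immersion, $\Gamma(P^0)$ contains a two-dimensional surface.

On the other hand, $\Gamma(P^0)$ consists of a Lipschitz image of $[0,\infty)$ and its limit point. Its two-dimensional Hausdorff measure is therefore zero, a contradiction. ∎

### 3.2. A limit on the speed of seeking

For the compliant play, put $R(P)=\rho\int_0^\infty e^{-\rho t}|J(t)-y^*|\,dt$.

**Theorem 2.** *Let $P^0$ satisfy Assumptions 1 and 2. Every $\mathcal N_\eta$ contains plants $P,P'$ for which there is $\gamma_0>0$ with the following property. For every $\rho>0$ and every algorithm with private or public payoffs,*
$$\max\{G(P),G(P')\}+R(P)+R(P')\ge\gamma_0. \tag{11}$$
*In particular, if the algorithm is self-enforcing and $|J(t)-y^*|\le Ke^{-\mu t}$ in both plants, then $\mu\le2K\rho/\gamma_0$.*

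*Proof.* We first find $P\in\mathcal N_\eta$ with
$$E_{21}(E\Delta^{-1})_{12}\ne0. \tag{12}$$
Start from $P^0$. Since $l$ is an immersion, there is a smooth map $\pi:\mathbb R^n\to\mathbb R^N$ with $\pi(l(u))=u-u^*$ near $u^*$. Replace $j$ by $j+B\pi$, where $B$ is a small matrix with zero diagonal. This keeps $u^*$ and $\Delta$ and replaces $E$ by $E+B$.

The left side of (12) is a polynomial in the off-diagonal entries of $E$. It vanishes identically only if $\Delta^{-1}e_2$ is parallel to $e_1$, which would force $\Delta_{11}=0$. Hence an arbitrarily small $B$ gives (12).

By (9), the derivative of $h_1(w)$ along the shear $\psi_s^{12}$ is $-E_{21}(E\Delta^{-1})_{12}\ne0$. Fix a small $s\ne0$ and let $P'=P^{\psi_s^{12}}$. Then $\gamma_0=|y_1^*(P')-y_1^*(P)|$ is positive.

In each plant $|\Pi_1-y_1^*|\le R$, so (8) gives (11). The last statement follows from $R\le K\rho/(\rho+\mu)$. ∎

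### 3.3. Exact self-enforcing seeking with public payoffs

**Theorem 3.** *Let $P^0$ satisfy Assumptions 1–3. There are $\eta,\rho_0,K>0$ such that, for all $P\in\mathcal N_\eta$, all $x(0)\in X$ and all $\rho\in(0,\rho_0]$, Algorithm A is self-enforcing and its compliant play satisfies*
$$|u(t)-u^*|+|x(t)-x^*|\le Ke^{-\rho t/12}\qquad(t\ge0). \tag{13}$$

The algorithm does not use $P^0$. The same algorithm thus serves every plant for which its data satisfy the assumptions, once $\rho$ is below a locally uniform threshold.

*Proof.* Let $\Sigma$ be the segment from $z_{\rm in}$ to $y^*$. Since $E$ is nonsingular, $y^*$ is interior to $h(U)$. Hence $\Sigma$ is interior to the convex hull of $h(U)$. For small $\eta$ there is therefore a uniform $\gamma>0$ such that
$$z_i\ge m_i+\gamma,\qquad\max_{u\in U}\langle h(u)-z,\hat n\rangle\ge\gamma\qquad(z\in\Sigma,\ |\hat n|=1). \tag{14}$$
By Gronwall's inequality, we may also assume that the supremum in Assumption 3 is at most $m_i-\gamma$ throughout $\mathcal N_\eta$.

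Suppose that $u$ is held for time $T$ starting from $(x,z)$, and mark final values by $+$. Integrating (4) and using Assumption 1 gives
$$z^+-h(u)=e^{\rho T}\big[z-h(u)+O(\rho|x-l(u)|)\big]. \tag{15}$$
Steps 1–4 concern compliant play. Throughout, $\rho$ is sufficiently small.

*Step 1: survey.* The survey lasts $O(d^{-N}\tau)=O(\rho^{-3/4})$, so $z$ moves by $O(\rho^{1/4})=O(d)$. Assumption 1 gives $\hat h=h+O(d^2)$, and hence $\hat g=g+O(d)$. Some point of $Q\cap U_d$ is within $O(d)$ of $u^*$, so $|g(\hat u_0)|=O(d)$. By (3),
$$\hat u_0=u^*+O(d),\qquad\hat h(\hat u_0)=y^*+O(d).$$

*Step 2: transfer.* The points $\sigma$ lie within $O(d)$ of $\Sigma$, and consecutive ones are $O(d)$ apart. When a new point becomes active, $|z-\sigma|\le C_1d$ for a uniform $C_1$.

Suppose that $d<|z-\sigma|\le C_1d$, and put $\hat n=(z-\sigma)/|z-\sigma|$. By (14), the chosen action satisfies $\langle h(u)-z,\hat n\rangle\ge\gamma-O(d)$. By (15), $z^+-z=\sqrt\rho\,(z-h(u))+O(\rho)$. Since $\sqrt\rho/d\to0$,
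$$|z^+-\sigma|\le|z-\sigma|+\langle z^+-z,\hat n\rangle+\frac{|z^+-z|^2}{2d}\le|z-\sigma|-\frac\gamma2\sqrt\rho.$$
Each point therefore takes time $O(d/\rho)$, and the transfer ends at a time $t_1=O(1/\rho)$. Until then $z$ stays within $O(d)$ of $\Sigma$. At time $t_1$ we have $z=y^*+O(d)$.

*Step 3: refinement.* Put $W=|z-y^*|+\sqrt\rho\,|x-x^*|$. We show by induction that, at the start of stage $k$,
$$|\hat u_k-u^*|\le\epsilon_k,\qquad W\le\epsilon_k. \tag{16}$$
For $k=0$ both quantities are $O(d)$, while $\epsilon_0=\sqrt d$. Assume (16) and write $\epsilon=\epsilon_k$.

At the end of each hold in part (a), $|x-l(u)|\le C\epsilon^{\lambda\tau/2}\le C\epsilon^3$. The interpolation estimate of Appendix B then gives
$$\hat u_{k+1}=u^*+O(\epsilon^2),\qquad\hat y=y^*+O(\epsilon^2),\qquad\hat E=E+O(\epsilon^2). \tag{17}$$
In each of these $M$ holds we have $h(u)=y^*+O(\epsilon)$ and $e^{\rho T}=\epsilon^{-\sqrt\rho}$. At the start of each, $\rho|x-l(u)|=O(\epsilon)$. By (15), $|z-y^*|\le C\epsilon^{1-M\sqrt\rho}$ throughout part (a). At its end $|x-x^*|=O(\epsilon)$, so $W\le\epsilon^{1/2}$.

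Consider a hold in part (b) that starts with $W\le\epsilon^{1/2}$. By (17),
$$u-u^*=2E^{-1}(z-y^*)+O(\epsilon^2),\qquad h(u)-y^*=2(z-y^*)+O(\epsilon^2+W^2).$$
Here $e^{\rho T}=2$. Equation (15) and Assumption 1 give
$$|z^+-y^*|\le C(\epsilon^2+W^2+\sqrt\rho\,W),\qquad|x^+-x^*|\le\tfrac18|x-x^*|+C(W+\epsilon^2).$$
Consequently $W^+\le W/4+C\epsilon^2$, and the bound $W\le\epsilon^{1/2}$ persists. After $\lceil\log_2(1/\epsilon)\rceil$ holds,
$$W\le\epsilon^{5/2}+2C\epsilon^2\le\epsilon^{3/2}.$$
Together with (17), this proves (16) for $k+1$.

*Step 4: convergence and compliant payoffs.* Formula (15) also holds at intermediate times. Hence $|u-u^*|+|z-y^*|\le C\epsilon_k^{1/2}$ throughout stage $k$. All instructions can thus be carried out, and by (14) the alarm never sounds.

Stage $k$ lasts at most $2\ell_k/\rho$, and $\ell_0+\dots+\ell_k\le3\ell_k$. The stage therefore ends by time $t_1+6\ell_k/\rho$. During it,
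$$\epsilon_k^{1/2}=e^{-\ell_k/2}\le e^{-\rho(t-t_1)/12}.$$
Since $\rho t_1=O(1)$ and $U$ is compact, this proves (13) for $u$. The bound for $x$ follows from (A.1) in Appendix A. Finally, $z$ is bounded, so (5) gives
$$\Pi_i(P)=z_{{\rm in},i}. \tag{18}$$

*Step 5: deviations.* On an interval of length $T_0$, the discount weight varies by a factor $1+O(\rho)$. Against $u^p_{-i}$, player $i$ therefore obtains a discounted payoff of at most $m_i-\gamma+O(\rho)\le m_i$ from every state.

Consider any $i$-deviation. If the alarm never sounds, then $z_i>m_i$ at all times, and (5) gives $\Pi_i\le z_{{\rm in},i}$. If it sounds at time $T$, then $z_i(T)\ge m_i$ by continuity, whatever caused the alarm. Hence
$$\Pi_i\le z_{{\rm in},i}-e^{-\rho T}z_i(T)+e^{-\rho T}m_i\le z_{{\rm in},i}.$$
Comparison with (18) gives $G(P)=0$. ∎

### 3.4. Making a given seeking rule self-enforcing

**Theorem 4.** *Let $P^0$ satisfy Assumptions 1, 2 and 4. Let $\delta$ be sufficiently small, $\eta=\delta^3$ and $0<\rho\le\delta^2$. For every $P\in\mathcal N_\eta$, every $x(0)\in X$ and every choice of the rules that generate $v$:*

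*(a) Algorithm B is self-enforcing.*

*(b) If $|v(t)-\bar v|=O(e^{-\mu t})$ in compliant play, with $0<\mu\le\rho/2$, then $u\to\bar v$ and $x\to l(\bar v)$ at the same exponential rate.*

By (3), the Nash point of $P$ is interior to the permitted range of $v$. By (b), the filtered plant has the same steady-state game as $P$ on this range.

*Proof.* Let $S$ and $H$ be the functions in (6) for $P^0$, and put $\zeta=z-y^0-\rho S(x)$. The uniform constants are now also independent of $\delta$. Along every trajectory of $P$,
$$\dot\zeta=\rho\big(\zeta-H(x,u)+O(\delta^2)\big),\qquad\zeta(0)=O(\delta^2). \tag{19}$$

*Deviations.* Let player $i$ use any input in $U_i$. Since $E^0_{ii}=0$, the actions of the others give $E^0_i(u-u^0)=a_i+O(\delta^2)$. By (6), $H_i\le a_i+O(\delta^2)$.

If $-5\delta/8\le\zeta_i\le-\delta/2$, then $a_i=-\delta$, and so
$$\dot\zeta_i\ge\rho\big(3\delta/8-O(\delta^2)\big)>0.$$
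Thus $\zeta_i\ge-\delta/2$ at all times, and $z_i$ is bounded below. By (5), $\Pi_i\le y_i^0$.

*Compliant play.* Inequality (6) is an equality at the interior point $(x^0,u^0)$, so its two sides have the same gradient there. Hence
$$H=E^0(u-u^0)+O(|x-x^0|^2+|u-u^0|^2).$$
By (A.1), $|x-x^0|\le C(\delta+e^{-ct})$. It follows that $H=a+O(\delta^2+e^{-ct})$. As long as no saturation is active, $a=4(\zeta-r)+O(\delta^2)$, and
$$\frac d{dt}\begin{bmatrix}\zeta\\r\end{bmatrix}=\rho\begin{bmatrix}-3I&4I\\-I&I\end{bmatrix}\begin{bmatrix}\zeta\\r\end{bmatrix}+\rho\,O(\delta^2+e^{-ct}). \tag{20}$$
The only eigenvalue of the matrix is $-1$. Hence $(\zeta,r)=O(\delta^2+\rho)=O(\delta^2)$, and the saturations are never reached. Since $z$ is bounded, (5) gives $\Pi_i(P)=y_i^0$. This proves (a).

*Tracking.* Put $\tilde x=x-l(\bar v)$ and $A=\partial_xf(l(\bar v),\bar v)$. The matrix $A$ is close to the Hurwitz Jacobian of $P^0$ at $(x^0,u^0)$, so $A^{-1}$ is uniformly bounded. Define $\bar S=-Dj(l(\bar v))A^{-1}\tilde x$. After some time $t_0$ we have $\tilde x=O(\delta)$, and Taylor's formula gives
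$$
\begin{aligned}
J-h(\bar v)+\dot{\bar S}&=Dh(\bar v)(u-\bar v)+O(|\tilde x|^2+|u-\bar v|^2)\\
&=a+O(|v-\bar v|+\delta|a|+\delta|\tilde x|).
\end{aligned}
$$
Let $\bar\zeta=z-h(\bar v)-\rho\bar S$ and $\bar r=r-h(\bar v)+y^0$. Then $a=4(\bar\zeta-\bar r)+O(\rho|\tilde x|)$. The pair $(\bar\zeta,\bar r)$ satisfies the linear system in (20), with forcing $\rho\,O(|v-\bar v|+\delta|a|+\delta|\tilde x|)$.

Use the norm $\|\cdot\|=\sup_{t_0\le t\le T}e^{\mu t}|\cdot|$. Since $\mu\le\rho/2$, this system and (A.1) give
$$\|a\|\le C'+C\delta(\|a\|+\|\tilde x\|),\qquad\|\tilde x\|\le C'+C\|a\|.$$
Here $C'$ may depend on the trajectory but not on $T$. For small $\delta$ both norms are bounded uniformly in $T$, which proves (b). ∎

**Remark 1.** Away from saturation, (7) gives $\dot z=\rho(z-J)$ and $\dot a=\rho a-4\rho(J-z)$. These are the two filters of [3, Eq. (3)] with $\omega_{hi}=\omega_{li}=-\rho$ and $b_i=4$. The signal $a_i$ now reaches player $i$ through her rivals' actions. If the plant lag is neglected and $h$ is linearized at $u^0$, the transfer function from $h(v)$ to $J$ is $(s-\rho)^2/(s+\rho)^2$. The zero at $s=\rho$ explains why $v$ sets the steady state without affecting any discounted payoff.

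**Remark 2.** Under Assumptions 1 and 2, Assumption 4 implies Assumption 3 for every $N$. Take $u^p=u^*-\delta E^{-1}\mathbf 1$, $m=y^*-(\delta/2)\mathbf 1$ and $z_{\rm in}$ near $y^*$, with $\delta$ small, and integrate (6) over a long interval. All four theorems then apply to the same neighbourhoods of plants.

**Remark 3.** If an algorithm does not depend on $\rho$ and seeks the Nash point on $\mathcal N_\eta$, then $R\to0$ as $\rho\to0$. By (11), in one of two fixed plants a patient player gains at least $\gamma_0-o(1)$ by leaving it.

## 4. Numerical Example

Consider the duopoly used in [3],
$$\dot x_1=-4x_1+x_1x_2+u_1,\qquad\dot x_2=-4x_2+u_2.$$
With $\xi_1=x_1(4-x_2)$ and $\xi_2=4x_2$, its payoffs are $J=h(\xi)$, where
$$h_1(u)=-u_1^2+\tfrac32u_1u_2-\tfrac5{32}u_1,\qquad h_2(u)=-u_2^3+3u_1u_2.$$
Take $U=[\frac18,1]^2$, $X=[\frac1{32},\frac13]\times[0,\frac14]$ and $Q=[\frac14,\frac34]^2$. The set $X$ is invariant and the plant is a stable cascade on it, so Assumption 1 holds. Assumption 2 holds with
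$$u^*=\left(\tfrac{25}{64},\tfrac58\right),\quad y^*=\left(\tfrac{625}{4096},\tfrac{125}{256}\right),\quad E=\begin{bmatrix}0&\frac{75}{128}\\\frac{15}8&0\end{bmatrix},\quad\Delta=\begin{bmatrix}-2&\frac32\\3&-\frac{15}4\end{bmatrix}.$$
By (9), the shear $\psi_s^{12}$ changes the limiting payoff of player 1 by $\frac{375}{512}s+O(s^2)$ against any algorithm that seeks the Nash point on a neighbourhood.

For Assumption 3, take $u^p=(\frac18,\frac18)$. Maximizing over $\xi_1$ gives $J_1\le(\frac34\xi_2-\frac5{64})^2$, which tends to $1/4096$ when $u_2=\frac18$. When $u_1=\frac18$, we have $J_2\le3\xi_1=\frac38-3\dot x_1$. We may therefore take
$$m=(0.1,\,0.4),\qquad z_{\rm in}=h\left(\tfrac12,\tfrac34\right)=\left(\tfrac{15}{64},\tfrac{45}{64}\right).$$
The point $z_{\rm in}$ is interior to $h(U)$ because $Dh(\frac12,\frac34)$ is nonsingular.

For Assumption 4, write $\tilde u=u-u^*$, $\tilde\xi=\xi_2-\frac58$ and $\theta=16-4u_1^*/x_1$. Take $S_1=\frac{75}{512}\tilde\xi+\frac18\tilde\xi^2$, and take $S_2(x_1)$ with $S_2'=3\theta$. Then
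$$
\begin{aligned}
H_1&\le\tfrac{75}{128}\tilde u_2+\tilde\xi\tilde u_2-\tfrac7{16}\tilde\xi^2,\\
H_2&=3\theta\tilde u_1-\left(\xi_2+\tfrac54\right)\tilde\xi^2-\tfrac34x_1(\theta-\xi_2)^2.
\end{aligned}
$$
The last two terms of $H_2$ sum to at most $-c(\theta-\frac58)^2$. Completing squares gives (6). All four theorems therefore apply to this duopoly.

## 5. Discussion

The difference between Theorems 1 and 3 is whether payoffs can be verified. Algorithm A would still converge if the players truthfully reported their payoffs in messages. By Theorem 1, it would no longer be an equilibrium on any neighbourhood of plants. In an oligopoly, the positive results call for audited profits, while quantities may remain secret.

Both constructions leave players indifferent to some deviations. This cannot be avoided. By (8), any algorithm that is self-enforcing on a neighbourhood makes each player exactly indifferent to her own small shears.

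The results have several limits. The equilibria are Nash equilibria, and the response to a deviation need not be optimal for those who carry it out. The positive results need patient players and the stated prior data. The negative results do not cover secretly randomized dithers or observed actions. Whether either of these permits self-enforcing seeking with private payoffs remains open.

## 6. Conclusion

For stable nonlinear plants with a nondegenerate Nash point and nonsingular externalities, deterministic Nash seeking from private payoffs and messages cannot be an equilibrium of the differential game on any neighbourhood of plants. With public payoffs, patient players and the deterrent data of Assumption 3, it can be an exact equilibrium and converge exponentially without steady-state oscillation. When actions are unobserved, the time scale of such seeking is set by the discount rate.

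## Appendix A. Response to time-varying inputs

For $P\in\mathcal N_\eta$, any $\bar v\in U$, any input and $t\ge t_0$,
$$|x(t)-l(\bar v)|\le Ce^{-c(t-t_0)}|x(t_0)-l(\bar v)|+C\sup_{t_0\le s\le t}e^{-c(t-s)}|u(s)-\bar v|. \tag{A.1}$$
To prove this, choose $T_1>0$ with $2Le^{-\lambda T_1/2}\le\frac12$. On $[t,t+T_1]$, compare $x$ with the solution that starts at $x(t)$ and has constant input $\bar v$. Gronwall's inequality gives
$$|x(t+T_1)-l(\bar v)|\le\tfrac12|x(t)-l(\bar v)|+C\sup_{[t,t+T_1]}|u-\bar v|.$$
At intermediate times the same bound holds with $2L$ in place of $\frac12$. Iteration yields (A.1).

## Appendix B. Quadratic interpolation

This is the standard estimate for quadratic models [16]. Let $\mathcal T$ be the Taylor polynomial of degree two of $h$ at $u^*$. By (16), the nodes are within $O(\epsilon)$ of $u^*$. The measurement errors are $O(\epsilon^3)$, so $q_k-\mathcal T=O(\epsilon^3)$ at the nodes.

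The lattice points $\nu$ determine a quadratic polynomial uniquely. Hence all coefficients of $\nu\mapsto(q_k-\mathcal T)(\hat u_k+\epsilon\nu)$ are $O(\epsilon^3)$. It follows that
$$q_k(u^*)=y^*+O(\epsilon^3),\qquad Dq_k(u^*)=E+O(\epsilon^2),\qquad D^2q_k=D^2h(u^*)+O(\epsilon).$$
Thus $\operatorname{diag}Dq_k(u)=O(\epsilon^2)+(\Delta+O(\epsilon))(u-u^*)$. This affine map has a unique zero, at distance $O(\epsilon^2)$ from $u^*$, and (17) follows.
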